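# Sharp Roundoff-Error Bounds for Classical Conjugate-Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case accuracy of two classical conjugate-gradient algorithms which recompute the residual $b-Ax_k$ at every step. Here $A$ is real, symmetric and positive definite with condition number $\kappa$. We use the standard model of floating-point arithmetic of precision $\zeta$, with normwise errors in matrix-vector products. Relative to the size of the solution and of the initial error, the best computed iterate has an error of order at most $\zeta\kappa^{5/4}$ for the Hestenes-Stiefel formulas, and $\zeta\kappa^{9/4}$ for the three-term algorithm of Concus, Golub and O'Leary. Until these levels are reached, the $A$-norm of the error is halved every $O(\sqrt\kappa)$ steps. Both exponents are exact in the model: for suitable systems of large order, admissible errors make the algorithms stagnate forever at these levels. We also prove that the Chronopoulos-Gear algorithm reduces the $A^{-1}$-norm of its updated residual by a factor $\tau$ at the same speed if $\zeta\kappa^{3/2}(1+\ln\tau^{-1})^3$ is small, and that it can stagnate from the start once $\zeta\kappa^{3/2}$ exceeds a constant.

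## 1. INTRODUCTION

Let $A$ be a real symmetric positive definite matrix of order $n$, let $\alpha=A^{-1}b$, and let $\kappa=\|A\|\,\|A^{-1}\|$ in the spectral norm. The conjugate-gradient (cg) iteration can be programmed in several ways which agree in exact arithmetic. We ask how accurately, and how quickly, the classical programs approximate $\alpha$ in floating-point arithmetic of precision $\zeta$.

Woźniakowski [18] measured accuracy by the exponent $s$ for which the best computed iterate has relative error $\zeta\kappa^s$. Numerical stability means $s=1$. In experiments he found $s\approx3/2$ for the algorithm of Concus, Golub and O'Leary [5], which recomputes the residual from $x_k$. He proved $s\le3/2$ for a new class of algorithms in which every step contains a steepest-descent step. He left open the analysis of the classical algorithms, and of [5] in particular. He also asked for the speed of convergence of the computed sequence, for which his argument gives only the steepest-descent rate.

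We solve both problems, up to absolute constants, for two classical algorithms with recomputed residuals. Put
$$M=\|\alpha\|+\|x_0-\alpha\|. \tag{1.1}$$
The worst-case errors of the best iterate have the following exact orders.

| Algorithm | $\Vert x_k-\alpha\Vert/M$ | $\Vert x_k-\alpha\Vert_A/(\Vert A\Vert^{1/2}M)$ |
|---|---|---|
| Hestenes-Stiefel | $\zeta\kappa^{5/4}$ | $\zeta\kappa^{3/4}$ |
| Concus-Golub-O'Leary | $\zeta\kappa^{9/4}$ | $\zeta\kappa^{7/4}$ |

Until the level in the last column is reached, neither algorithm breaks down, and the $A$-norm of the error is halved at least every $9\sqrt\kappa$ steps. Thus one classical algorithm has a smaller exponent than $3/2$, the other has a considerably larger one, and neither is numerically stable.

The scalar recurrence of [5] also occurs in the algorithm of Chronopoulos and Gear [4]. That algorithm updates its residuals, and it is used on parallel computers because it needs only one synchronization per step. We prove that $\zeta\kappa^{3/2}\approx1$ is the threshold for a guaranteed reduction of its updated residual by a fixed small factor. It can therefore fail on systems for which $\zeta\kappa$ is arbitrarily small.

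Sharpness is meant within the error model of Sec. 3, for bounds whose constants do not depend on $n$, and in the range $\zeta\kappa^s\le1$ for the table. The lower bounds use specially chosen errors and hold for all $k$. The Appendix adds a system of order two on which the algorithm of [5], in actual binary arithmetic, breaks down with an error of order $\zeta\kappa^2$.

We recall the closest earlier work. Bollen [1], like Woźniakowski, analyzes descent methods one step at a time. Bounds of Chebyshev type in finite precision come from the theory of perturbed Lanczos recurrences; see Greenbaum [7], also [6, 13], and the recent backward analysis of Chen [3]. That theory needs perturbations which are very small relative to the current residual, and nearly orthogonal consecutive residuals. Recomputed residuals lose these properties as the iteration converges. For the Chronopoulos-Gear algorithm, Greenbaum, Liu and Chen [9] test the properties numerically but do not prove them. The papers [2, 8, 10] estimate the gap between updated and true residuals, which is a separate question from convergence. Van der Vorst and Ye [17] recompute the residual only at selected steps, so as not to disturb convergence. We know of no earlier proof of the upper or lower bounds stated above.

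Our upper bounds use identities of Hestenes and Stiefel [11] which depend only on local orthogonality. The value of such identities in finite precision was shown by Strakoš and Tichý [16]. The derivation of an accelerated rate from a few orthogonality relations goes back to Nemirovsky and Yudin [14], and the auxiliary vector in Lemma 2.2 is of the kind used by Karimi and Vavasis [12]. The dependence of local orthogonality on the form of the recurrence was studied by Paige [15].

Section 2 contains a convergence lemma for perturbed cg iterations. Sections 3 and 4 apply it to the three algorithms. Section 5 constructs one stagnating sequence which gives all the lower bounds. Section 6 discusses the scope of the results.

## 2. THE CONJUGATE-GRADIENT ITERATION AND ITS PERTURBATIONS

Throughout, $O(\cdot)$, $\lesssim$ and $\asymp$ involve absolute constants only. For vectors, $O(\cdot)$ refers to the Euclidean norm. We write $\|x\|_A^2=(x,Ax)$. In this section, and in the lemmas and proofs of Secs. 3 and 4, we scale the system so that $\|A\|=1$.

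For a sequence of nonzero error vectors $d_k$ put
$$g_k=Ad_k,\qquad e_k=\|d_k\|_A,\qquad \rho_k=\|g_k\|^2,\qquad R_k=(g_k,Ag_k)/\rho_k\le1 .$$
Then
$$\kappa^{-1}e_k^2\le\rho_k\le e_k^2\le\|d_k\|\rho_k^{1/2},\qquad e_k\le\|d_k\|\le\kappa^{1/2}e_k. \tag{2.1}$$
We consider recurrences
$$v_k=\sigma_k(d_k-d_{k+1}),\qquad v_k=v_{k-1}+\frac{g_k+\xi_k}{\rho_k}, \tag{2.2}$$
where $\sigma_k>0$ for $k\ge0$, $v_{-1}=0$ and $\sigma_{-1}=0$.

The exact cg iteration has this form with $d_k=\alpha-x_k$ and $\xi_k=0$. The vector $v_k$ is its search direction divided by $\rho_k$, and $\sigma_k$ is given by either of the formulas
$$\sigma_k=\|v_k\|_A^2,\qquad\quad \sigma_k=R_k/\rho_k-\sigma_{k-1}. \tag{2.3}$$
Hestenes and Stiefel use the first formula. The algorithms of [4] and [5] use the second.

We follow three defects, all of which vanish for the exact iteration:
$$t_k=(g_{k+1},v_k),\qquad D_k=\|v_k\|_A^2-\sigma_k,\qquad F_k=\sigma_k(g_k,g_{k+1}).$$
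We set them equal to zero for $k=-1$.

**LEMMA 2.1.** *If (2.2) holds up to the index $k$, then*
$$t_k=t_{k-1}+(g_k,\xi_k)/\rho_k-D_k/\sigma_k, \tag{2.4}$$
$$F_k+F_{k-1}=\rho_k(\sigma_k+\sigma_{k-1})-R_k-(g_k,A\xi_k)/\rho_k, \tag{2.5}$$
$$\rho_k(D_k-D_{k-1})=F_{k-1}-F_k+(v_k+v_{k-1},A\xi_k). \tag{2.6}$$
*If (2.2) holds up to the index $k-1$, then*
$$\frac{R_k}{\rho_k}-\sigma_{k-1}\ge\frac{(1+t_{k-1})^2}{e_k^2}-D_{k-1}-\frac{2F_{k-1}}{\rho_k}. \tag{2.7}$$

*Proof.* Since $Av_k=\sigma_k(g_k-g_{k+1})$, we have $t_k=(g_k,v_k)-\|v_k\|_A^2/\sigma_k$. Also $(g_k,v_k)=1+t_{k-1}+(g_k,\xi_k)/\rho_k$. This gives (2.4). Next,
$$(Av_k,g_k)=\sigma_k\rho_k-F_k,\qquad (Av_{k-1},g_k)=F_{k-1}-\sigma_{k-1}\rho_k .$$
The difference of these equations is (2.5). Their sum, inserted in
$$\rho_k(\|v_k\|_A^2-\|v_{k-1}\|_A^2)=(A(v_k+v_{k-1}),g_k+\xi_k),$$
gives (2.6). Finally, the vector $v=v_{k-1}+g_k/\rho_k$ satisfies
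$$\|v\|_A^2=D_{k-1}+2F_{k-1}/\rho_k+R_k/\rho_k-\sigma_{k-1},$$
and $e_k\|v\|_A\ge|(g_k,v)|=|1+t_{k-1}|$. This proves (2.7). ∎

Let $c_0>0$ be a small absolute constant. We call the index $k$ *regular* if (2.2) holds for $j<k$, if $e_0>\dots>e_k>0$, and if there are numbers $0\le\theta_0\le\dots\le\theta_{k-1}\le c_0$ such that
$$|t_j|\le\theta_j,\qquad \kappa^{1/2}\|\xi_j\|\le\theta_je_j,\qquad \rho_j\sigma_j\le2\qquad(j<k), \tag{2.8}$$
$$\sum_{j<k}\theta_j\,(1-e_{j+1}^2/e_j^2)\le c_0. \tag{2.9}$$
Every index smaller than a regular one is regular.

The first two inequalities in (2.8), together with $|t_{j-1}|\le\theta_j$, give $(g_j,v_j)=1+O(\theta_j)$. Evaluating $(g_j\pm g_{j+1},v_j)$, we obtain
$$\sigma_j(e_j^2-e_{j+1}^2)=1+O(\theta_j),\qquad \|v_j\|_A^2=\sigma_j(1+O(\theta_j)). \tag{2.10}$$
In particular, for $\theta_j\le c_0$ these inequalities already imply $e_{j+1}<e_j$.

**LEMMA 2.2.** *If $c_0$ is small enough, the following statements hold for every regular index $k$, with $J=\lceil8\sqrt\kappa\,\rceil$.*

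(i) *$1/\sigma_j\le2(e_j^2-e_{j+1}^2)$ for $j<k$, and $e_{j+J}\le e_j/2$ for $j+J\le k$.*

(ii) *$\sigma_{k-1}+\|v_{k-1}\|_A^2\lesssim1/\rho_k$.*

(iii) *$\|d_k\|\le3\|d_0\|$ and $\|v_{k-1}\|+\rho_k^{-1/2}\lesssim\min\{\kappa^{1/2}/e_k,\ \|d_0\|/e_k^2\}$.*

(iv) *$H_k:=\sum_{j\le k}\rho_j^{-1}\lesssim\kappa/e_k^2$ and $Q_k:=\sum_{j\le k}\rho_j^{-1/2}\lesssim\kappa^{3/4}/e_k$.*

*Proof.* Put $S_j=\|v_j\|^2$, $X_j=e_{j+1}^2S_j$ and $Y_j=(d_{j+1},v_j)$. We first show by induction that
$$X_i\le2\kappa\qquad(-1\le i<k). \tag{2.11}$$
This is clear for $i=-1$. Suppose that it holds below $i$. For $0\le j\le i$ we then have $e_j\|v_{j-1}\|\le\sqrt{2\kappa}$, and hence $e_j\|v_j\|\le3\sqrt\kappa$ by (2.1), (2.2) and (2.8). Take the inner product of $v_j-v_{j-1}=(g_j+\xi_j)/\rho_j$ with $v_j+v_{j-1}$ and with $d_j$. By (2.8),
$$S_j-S_{j-1}=\frac{1+O(\theta_j)}{\rho_j},\qquad (d_j,v_j-v_{j-1})=\frac{e_j^2(1+O(\theta_j))}{\rho_j}. \tag{2.12}$$
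The numbers $P_j=e_j^2(S_j-S_{j-1})$ and $W_j=(e_j^2-e_{j+1}^2)S_j$ are positive, and $X_j-X_{j-1}=P_j-W_j$. From (2.10) and (2.12),
$$Y_j-Y_{j-1}=(d_j,v_j-v_{j-1})-S_j/\sigma_j=P_j-W_j+O(\theta_j(P_j+W_j)).$$
Since $\theta_j$ is nondecreasing and $X_j\ge0$, summation by parts yields
$$|Y_i-X_i|\lesssim\sum_{j\le i}\theta_j(X_j-X_{j-1}+2W_j)\le\theta_iX_i+2\sum_{j\le i}\theta_jW_j\le27c_0\kappa .$$
The last step uses $e_j^2S_j\le9\kappa$ and (2.9). For small $c_0$ we get $X_i\le Y_i+\kappa/2$. On the other hand, $Y_i\le\sqrt{\kappa X_i}\le(\kappa+X_i)/2$. This proves (2.11), and (2.12) for all $j<k$.

(i) The first assertion follows from (2.10). With sums over $j\le i<j+J$, we have
$$S_{j+J-1}\ge\frac12\sum\frac1{\rho_i}\ge\frac14\sum\sigma_i\ge\frac{J^2}{4\sum\sigma_i^{-1}}\ge\frac{J^2}{8e_j^2}.$$
Hence (2.11) gives $e_{j+J}^2\le16\kappa e_j^2/J^2\le e_j^2/4$.

(ii) Let $k\ge1$. By (2.10), $\|v_{k-1}\|_A^2\le2\sigma_{k-1}$. Therefore
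$$\rho_k^{1/2}\le\rho_{k-1}^{1/2}+\|Av_{k-1}\|/\sigma_{k-1}\le2(2/\sigma_{k-1})^{1/2}.$$

(iii) For $j\le k$ put $\gamma_j=e_k^2+\sum_{i=j}^{k-1}\sigma_i^{-1}$ and $z_j=d_j-\gamma_jv_{j-1}$. Then $z_0=d_0$, $z_{j+1}=d_j-\gamma_jv_j$ for $j<k$, and $\gamma_j=e_j^2(1+O(c_0))$. By (2.12),
$$\|z_j\|^2-\|z_{j+1}\|^2=2\gamma_j(d_j,v_j-v_{j-1})-\gamma_j^2(S_j-S_{j-1})\ge\tfrac14e_k^4(S_j-S_{j-1}).$$
Summation gives $\|z_k\|\le\|d_0\|$ and $e_k^2\|v_{k-1}\|\le2\|d_0\|$. Thus $\|d_k\|\le3\|d_0\|$. The remaining bounds follow from (2.1) and (2.11).

(iv) We have $H_k\le2S_{k-1}+\kappa/e_k^2\le5\kappa/e_k^2$, and likewise for smaller indices. Divide $0,\dots,k$ into groups of at most $J$ consecutive indices, ending at $k,k-J,\dots$. The group ending at $k-iJ$ contributes to $Q_k$ at most
$$(JH_{k-iJ})^{1/2}\lesssim\kappa^{3/4}/e_{k-iJ}\le2^{-i}\kappa^{3/4}/e_k .$$
Summing over $i$ completes the proof. ∎

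We record one consequence. For $j<k$,
$$\frac{e_j^2-e_{j+1}^2}{e_j^3}\le\frac2{e_{j+1}}-\frac2{e_j},\qquad \frac{e_j^2-e_{j+1}^2}{e_j^2}\le2\ln\frac{e_j}{e_{j+1}}. \tag{2.13}$$
Hence, if $k$ is regular and also $\sigma_k\gtrsim e_k^{-2}$, then
$$\sum_{j\le k}\frac1{\sigma_je_j^3}\lesssim\frac1{e_k},\qquad \sum_{j\le k}\frac1{\sigma_je_j^2}\lesssim1+\ln\frac{e_0}{e_k}. \tag{2.14}$$

## 3. ROUNDOFF-ERROR ANALYSIS OF ALGORITHMS WITH RECOMPUTED RESIDUALS

We use the model of [18], without underflow or overflow. Every arithmetic operation on scalars or on components of vectors has relative error at most $\zeta$. Products with $A$ and inner products satisfy
$$\mathrm{fl}(Ax)=(A+E)x,\quad\|E\|\le\zeta\|A\|;\qquad \mathrm{fl}((x,y))=((I+\Delta)x,y),\quad\|\Delta\|\le\zeta, \tag{3.1}$$
where $\Delta$ is diagonal. The matrices $E$ and $\Delta$ may change from one evaluation to the next.

In [18] the two bounds in (3.1) carry factors $C_1$ and $C_2$ which depend on the subroutines used. To apply our upper bounds, take $\zeta$ to be the unit roundoff times $\max\{1,C_1,C_2\}$. A *run* of an algorithm is any sequence which it produces with errors obeying these rules.

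**ALGORITHM 3.1** (Hestenes-Stiefel, recomputed residuals). For $k=0,1,\dots$ compute
$$r_k=b-Ax_k,\qquad \nu_k=(r_k,r_k),\qquad p_k=r_k+\frac{\nu_k}{\nu_{k-1}}p_{k-1}\quad(p_0=r_0),$$
$$a_k=\frac{\nu_k}{(p_k,Ap_k)},\qquad x_{k+1}=x_k+a_kp_k .$$

**ALGORITHM 3.2** (Concus-Golub-O'Leary). Let $x_{-1}=0$. For $k=0,1,\dots$ compute
$$r_k=b-Ax_k,\qquad \nu_k=(r_k,r_k),\qquad c_k=\frac{\nu_k}{(r_k,Ar_k)},$$
$$\omega_{k+1}=\Bigl(1-\frac{\nu_k}{\nu_{k-1}}\,\frac{c_k}{c_{k-1}}\,\frac1{\omega_k}\Bigr)^{-1}\quad(\omega_1=1),$$
$$x_{k+1}=x_{k-1}+\omega_{k+1}(c_kr_k+x_k-x_{k-1}).$$

From now on these letters denote the computed quantities. Put $d_k=\alpha-x_k$ and $\varepsilon=\zeta M$. Define
$$\sigma_k=\frac1{a_k\nu_k}\quad\text{for Algorithm 3.1},\qquad \sigma_k=\frac1{\omega_{k+1}c_k\nu_k}\quad\text{for Algorithm 3.2}.$$
We set $\sigma_k=0$ if the computed denominator of $a_k$ or $\omega_{k+1}$ vanishes. When $\sigma_k>0$, the equations (2.2) define $v_k$ and $\xi_k$.

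Suppose that $k$ is regular and that $\varepsilon\kappa^{1/2}/e_k$ is small. Then $\|x_j\|\le3M$ for $j\le k$ by Lemma 2.2. Since $\rho_k^{1/2}\le e_0\le M$, we also have $\zeta\le\varepsilon\rho_k^{-1/2}\le\varepsilon\kappa^{1/2}/e_k$. It follows that
$$r_k=g_k+O(\varepsilon),\qquad \nu_k=\rho_k\bigl(1+O(\varepsilon\rho_k^{-1/2})\bigr),\qquad \frac{r_k}{\nu_k}=\frac{g_k+O(\varepsilon)}{\rho_k}. \tag{3.2}$$

The hypotheses of the next two lemmas are inherited by smaller indices. Each estimate obtained for step $k$ therefore holds, with the same constant, for all earlier steps.

**LEMMA 3.1.** *Let $k$ be regular for a run of Algorithm 3.1, and let $\varepsilon\kappa^{3/4}/e_k$ be smaller than a suitable absolute constant. Then $x_{k+1}$ is defined, and*
$$0<\rho_k\sigma_k\le2,\qquad \|\xi_k\|\lesssim\varepsilon,\qquad |t_k|\lesssim\varepsilon\kappa^{3/4}/e_k .$$

*Proof.* Put $\hat v_j=p_j/\nu_j$ and $\hat v_{-1}=0$. For $j\le k$ the rounding rules give
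$$\hat v_j=\hat v_{j-1}+r_j/\nu_j+O\bigl(\zeta(\|\hat v_{j-1}\|+\rho_j^{-1/2})\bigr),\qquad \sigma_j=\|\hat v_j\|_A^2+O(\zeta\|\hat v_j\|^2). \tag{3.3}$$
Whenever $\sigma_j>0$, the update of $x_j$ gives
$$v_j=\hat v_j+O(\zeta\|\hat v_j\|+\varepsilon\sigma_j). \tag{3.4}$$

By Lemma 2.2(ii), $\varepsilon\sigma_{k-1}\lesssim\varepsilon/\rho_k\lesssim\rho_k^{-1/2}$. Thus (3.4) for $j=k-1$, together with (3.3) and Lemma 2.2(iii), yields
$$\|\hat v_{k-1}\|+\|\hat v_k\|+\rho_k^{-1/2}\lesssim\min\{\kappa^{1/2}/e_k,\ M/e_k^2\}.$$
In particular, $\zeta$ times the left side is $O(\varepsilon/e_k^2)$, which is $O(\varepsilon/\rho_k)$. With (3.2) we obtain
$$\hat v_k=v_{k-1}+\frac{g_k+O(\varepsilon)}{\rho_k},\qquad \sigma_k=\|\hat v_k\|_A^2+O(\varepsilon\kappa^{1/2}/e_k^3). \tag{3.5}$$

The first relation gives $\|\hat v_k\|_A\lesssim\rho_k^{-1/2}$. It also gives
$$e_k\|\hat v_k\|_A\ge(g_k,\hat v_k)=1+t_{k-1}+O(\varepsilon\rho_k^{-1/2})\ge\tfrac12 .$$
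Hence $e_k^{-2}\lesssim\sigma_k\lesssim\rho_k^{-1}$, and the step can be completed. Now (3.4) reads $v_k=\hat v_k+O(\varepsilon\sigma_k)$. Together with (3.5), this shows that
$$\|\xi_k\|\lesssim\varepsilon,\qquad \|v_k\|_A\lesssim\rho_k^{-1/2},\qquad |D_k|\lesssim\varepsilon\sigma_k\rho_k^{-1/2}+\varepsilon\kappa^{1/2}e_k^{-3}.$$
By Lemma 2.2(iv) and (2.14),
$$\varepsilon Q_k+\sum_{j\le k}|D_j|/\sigma_j\lesssim\varepsilon\kappa^{3/4}/e_k. \tag{3.6}$$
Summation of (2.4) now gives the bound on $t_k$.

Since $\rho_j\sigma_j\lesssim1$ and $\rho_j\sigma_{j-1}\lesssim1$, summation of (2.6) bounds $|F_k|$ and $|F_{k-1}|$ by a constant times the left side of (3.6). Then (2.5) gives
$$\rho_k\sigma_k\le1+O(\varepsilon\kappa^{3/4}/e_k)\le2 .\qquad ∎$$

In this proof $D_k$ is small by construction, and the local errors are summed only once. In the next proof they are summed three times: into $F_k$, then into $D_k$, and then into $t_k$.

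**LEMMA 3.2.** *Let $k$ be regular for a run of Algorithm 3.2, and let $\varepsilon\kappa^{7/4}/e_k$ be smaller than a suitable absolute constant. Then $x_{k+1}$ is defined, and*
$$0<\rho_k\sigma_k\le2,\qquad \|\xi_k\|\lesssim\varepsilon,\qquad |t_k|\lesssim\varepsilon\kappa^{7/4}/e_k .$$

*Proof.* Let $j\le k$. Since $e_k\le M$, the number $\zeta\kappa$ is small. Hence the computed value of $(r_j,Ar_j)$ is positive. Put $\mu_j=1/(c_j\nu_j)$. By (3.2),
$$\rho_j\mu_j=R_j+O(\varepsilon\rho_j^{-1/2}).$$
The term subtracted from $1$ in the formula for $\omega_{j+1}$ equals $(\sigma_{j-1}/\mu_j)(1+O(\zeta))$. Using Lemma 2.2(ii), we get
$$\sigma_j+\sigma_{j-1}=\mu_j+O(\zeta/\rho_j),\qquad \rho_j(\sigma_j+\sigma_{j-1})=R_j+O(\varepsilon\rho_j^{-1/2}). \tag{3.7}$$
In particular $\rho_j\sigma_j\le2$.

Suppose that $\sigma_j>0$, as we know for $j<k$. Subtract $x_j$ from the computed update and multiply by $\sigma_j$. Since $\sigma_j\omega_{j+1}=\mu_j$, the result is
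$$v_j=(\mu_j-\sigma_j)(x_j-x_{j-1})+\frac{r_j}{\nu_j}+O\bigl(\zeta M(\sigma_j+\mu_j)+\zeta\rho_j^{-1/2}\bigr).$$
By (3.2) and (3.7), $\|\xi_j\|\lesssim\varepsilon$. Lemma 2.2(ii) then gives $\|v_j\|_A+\|v_{j-1}\|_A\lesssim\rho_j^{-1/2}$.

Now (2.5) and (3.7) show that $|F_j+F_{j-1}|\lesssim\varepsilon\rho_j^{-1/2}$. Summing this estimate, and then summing (2.6), we find
$$|F_j|\lesssim\varepsilon Q_j,\qquad |D_j|\lesssim\varepsilon Q_jH_j\lesssim\varepsilon\kappa^{7/4}/e_j^3. \tag{3.8}$$

Insert (3.8) for $j=k-1$ in (2.7), and use (3.7) and $\rho_k^{-1}\le\kappa/e_k^2$. This gives
$$e_k^2\sigma_k\ge(1-|t_{k-1}|)^2-O(\varepsilon\kappa^{7/4}/e_k)\ge\tfrac12 .$$
Thus step $k$ can be completed, and the preceding estimates hold for $j=k$ as well. Finally, (2.4), (2.14) and (3.8) give
$$|t_k|\lesssim\varepsilon Q_k+\varepsilon\kappa^{7/4}\sum_{j\le k}\frac1{\sigma_je_j^3}\lesssim\frac{\varepsilon\kappa^{7/4}}{e_k}.\qquad ∎$$

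**THEOREM 3.1.** *Let $s=5/4$ for Algorithm 3.1 and $s=9/4$ for Algorithm 3.2. There is an absolute constant $K$ such that every run reaches, without a division by zero, a first index $k^*$ for which*
$$\|x_{k^*}-\alpha\|_A\le\Lambda:=K\zeta\kappa^{s-1/2}\|A\|^{1/2}M .$$
*Before this index, the $A$-norm of the error decreases and is at least halved every $\lceil8\sqrt\kappa\,\rceil$ steps. In particular,*
$$\|x_k-\alpha\|_A\le\max\bigl\{\Lambda,\ 2^{\,1-k/(9\sqrt\kappa)}\|x_0-\alpha\|_A\bigr\}\qquad(k\le k^*),$$
*and*
$$\|x_{k^*}-\alpha\|\le K\zeta\kappa^sM .$$

*Proof.* Let $B$ exceed the constants in the conclusions of Lemmas 3.1 and 3.2. Put $\theta_j=B\varepsilon\kappa^{s-1/2}/e_j$. Take $K$ so large that $2B/K$ is at most the constant in (2.9), and that $1/K$ meets the smallness requirements of the two lemmas.

We claim that $k$ is regular, with these $\theta_j$, as long as $e_0,\dots,e_k>\Lambda$. This is clear for $k=0$. If it holds for $k$, the appropriate lemma gives (2.8) for $j=k$, and (2.10) gives $e_{k+1}<e_k$. If $e_{k+1}>\Lambda$, then by (2.13) the sum in (2.9) for the index $k+1$ is at most $2B/K$. So $k+1$ is regular.

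Lemma 2.2(i) gives the rate of decrease, which also shows that $k^*$ is finite. The last bound follows from (2.1). ∎

## 4. ROUNDOFF-ERROR ANALYSIS OF THE CHRONOPOULOS-GEAR ALGORITHM

**ALGORITHM 4.1** (Chronopoulos-Gear). Compute $r_0=b-Ax_0$. For $k=0,1,\dots$ compute
$$w_k=Ar_k,\qquad \nu_k=(r_k,r_k),\qquad \beta_k=\frac{\nu_k}{\nu_{k-1}},\qquad a_k=\frac{\nu_k}{(r_k,w_k)-(\beta_k/a_{k-1})\nu_k},$$
$$p_k=r_k+\beta_kp_{k-1},\qquad q_k=w_k+\beta_kq_{k-1},$$
$$x_{k+1}=x_k+a_kp_k,\qquad r_{k+1}=r_k-a_kq_k .$$
For $k=0$ the terms containing $\beta_0$ are omitted.

We study the updated residuals. In this section $d_k=A^{-1}r_k$, so that $g_k=r_k$ and $e_k=\|r_k\|_{A^{-1}}$. As before, $\sigma_k=1/(a_k\nu_k)$, with the value zero if the denominator of $a_k$ vanishes.

**THEOREM 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\tau<1$, $\ell=1+\ln\tau^{-1}$ and $\zeta\kappa^{3/2}\ell^3\le c$. Then every run of Algorithm 4.1 reaches, without a division by zero, a first index $k^*$ with $e_{k^*}\le\tau e_0$. Moreover,*
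$$\|r_k\|_{A^{-1}}\le\max\bigl\{\tau,\ 2^{\,1-k/(9\sqrt\kappa)}\bigr\}\,\|r_0\|_{A^{-1}}\qquad(k\le k^*).$$

*Proof.* Suppose that $k$ is regular and $e_k>\tau e_0$. By Lemma 2.2(i), $k+1\lesssim\kappa^{1/2}\ell$. Let $j\le k$. The formula for $a_j$ and Lemma 2.2(ii) give
$$\rho_j(\sigma_j+\sigma_{j-1})=R_j+O(\zeta). \tag{4.1}$$
In particular $\rho_j\sigma_j\le2$.

Put $y_j=q_j/\nu_j$ and $y_{-1}=0$. Whenever $\sigma_j>0$, the updates of $q_j$ and $r_j$ give
$$y_j=y_{j-1}+\frac{Ag_j}{\rho_j}+O\bigl(\zeta(\|y_{j-1}\|+\rho_j^{-1/2})\bigr),\qquad Av_j=y_j+O\bigl(\zeta(\|y_j\|+\sigma_j^{1/2})\bigr).$$
The second relation for $j-1$ and Lemma 2.2(ii) show that $\|y_{j-1}\|\lesssim\rho_j^{-1/2}$ and $Av_{j-1}=y_{j-1}+O(\zeta\rho_j^{-1/2})$. The two relations for $j$ then yield
$$\|A\xi_j\|\lesssim\zeta\rho_j^{1/2},\qquad \|\xi_j\|\lesssim\zeta\kappa\rho_j^{1/2}. \tag{4.2}$$
By Lemma 2.2(iii), it follows that $\|v_j\|+\|v_{j-1}\|\lesssim\kappa^{1/2}/e_j$.

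From (2.5), (4.1) and (4.2) we get $|F_j|\lesssim\zeta(j+1)$. From (2.6) we get
$$|D_j-D_{j-1}|\lesssim\zeta(j+1)/\rho_j+\zeta\kappa/e_j^2 .$$
Therefore
$$|D_j|\lesssim\zeta(j+1)\kappa/e_j^2\lesssim\zeta\kappa^{3/2}\ell/e_j^2. \tag{4.3}$$

These estimates are available for $j<k$. With (2.7) and (4.1), they give $e_k^2\sigma_k\ge1/2$ if $c$ is small. Hence they hold for $j=k$ too. By (2.4), (2.14), (4.2) and (4.3),
$$|t_k|\lesssim\zeta\kappa(k+1)+\zeta\kappa^{3/2}\ell^2\lesssim\zeta\kappa^{3/2}\ell^2,\qquad \kappa^{1/2}\|\xi_k\|\lesssim\zeta\kappa^{3/2}e_k .$$

Thus (2.8) holds for all $j\le k$ with the constant value $\theta_j=\theta=B\zeta\kappa^{3/2}\ell^2$, where $B$ is absolute. If $e_{k+1}>\tau e_0$, then by (2.13) the sum in (2.9) for the index $k+1$ is at most $2\theta\ell\le2Bc$. For small $c$, the index $k+1$ is therefore regular. Induction and Lemma 2.2(i) complete the proof. ∎

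## 5. SHARPNESS OF THE BOUNDS

We construct a sequence which does not converge, but whose inner products are almost those that a cg algorithm expects.

We start from an undamped recurrence with coefficients of period two. Its spectrum is $[0,1]\cup[2,3]$. We remove the spectral weight near $0$, to obtain a finite condition number. We then conceal the removal by moving weight near the other three endpoints.

Put $\bar R_j=1$ for even $j$ and $\bar R_j=2$ for odd $j$. Put $\bar\rho_0=1$ and $\bar\rho_j=\bar R_j/2$ for $j\ge1$.

**LEMMA 5.1.** *For every integer $m\ge9$ there are a positive diagonal matrix $A$, with $n\asymp m^5$, $2<\|A\|<3$ and $\kappa\asymp m^2$, and vectors $g_0,g_1,\dots$ with the following properties. Let $d_j=A^{-1}g_j$, $u_j=d_j-d_{j+1}$ and $u_{-1}=0$. Then, for all $j\ge0$:*

(a) *$\|g_j\|^2=\bar\rho_j+O(m^{-3})$ and $(g_j,Ag_j)=\bar R_j\bar\rho_j+O(m^{-3})$.*

(b) *The components of $g_j$ are $O(n^{-1/2})$, and those of $u_j-u_{j-1}-g_j/\bar\rho_j$ are $O(m^{-3}n^{-1/2})$.*

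(c) *$(g_j,g_{j+1})=O(m^{-2})$ and $\|u_j\|_A^2=1+O(m^{-1})$.*

(d) *$\|d_j\|\asymp m^{3/2}$ and $\|d_j\|_A\asymp m^{1/2}$. The vector $y=\sup_j|d_j|$, formed componentwise, satisfies $\|y\|\lesssim m^{3/2}$.*

*Proof.* Let $L=m^4$ and $N=mL$. For $1\le i\le N$ let $\varphi_i=(2i-1)\pi/(4N)$. We omit the index $i$ when it is fixed.

*Eigenvalues.* The equation
$$\chi=(2-\chi^2)\cos\varphi \tag{5.1}$$
has roots $\chi_1\in(0,1)$ and $\chi_2=-2/\chi_1$, and $\cos\varphi\le\chi_1\le2\cos\varphi$. With each root associate $\lambda=1-\chi\cos\varphi$. Then
$$1-\lambda=\chi\cos\varphi,\qquad (1-\lambda/2)\chi=\cos\varphi,\qquad \lambda(3-\lambda)=2\sin^2\varphi. \tag{5.2}$$
Consequently $\frac23\sin^2\varphi\le\lambda_1\le\sin^2\varphi$ and $\lambda_2=3-\lambda_1$.

Let $A$ have the eigenvalues $\lambda_1,\lambda_2$ belonging to all $i>L$, each taken twice. Then $n=4(N-L)$, $2<\|A\|<3$ and $\kappa\asymp m^2$.

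*Weights.* Define $U_i$ and $V_i$ by the following table.

| Range of $i$ | $NU_i$ | $NV_i$ |
|---|---|---|
| $i\le L$ | $0$ | $0$ |
| $L<i\le2L$ | $2$ | $4$ |
| $2L<i\le N-2L$ | $1$ | $2$ |
| $N-2L<i\le N-L$ | $\chi_1^2$ | $4$ |
| $N-L<i\le N$ | $2$ | $2\chi_1^2$ |

In every row $\chi_1^2U\le V\le\chi_2^2U$. Hence there are weights $w_1,w_2\ge0$ with $\sum w=U$ and $\sum w\chi^2=V$. Here and below, a sum without an index runs over the two roots. By (5.1),
$$\sum w\chi=(2U-V)\cos\varphi. \tag{5.3}$$
Call the $2L$ indices in the last two rows *exceptional*. For these indices $\cos\varphi\le\pi/m$, so that $\chi_1=O(1/m)$ and the sum (5.3) is $O(1/(mN))$. For all other indices that sum is zero.

*Vectors.* Let $\psi_j=\frac\pi4\min\{1,j/N\}$. In the pair of coordinates belonging to $\lambda$, define $g_j$ to be
$$\sqrt w\,\bigl(\cos\psi_j\cos j\varphi,\ \sin\psi_j\sin j\varphi\bigr) \tag{5.4}$$
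for even $j$, and $\chi$ times this vector for odd $j$. The squared length of the vector in parentheses is
$$G_{ij}=\tfrac12(1+\cos2\psi_j\cos2j\varphi_i).$$

(a) The number $\|g_j\|^2$ equals $\sum_iU_iG_{ij}$ for even $j$ and $\sum_iV_iG_{ij}$ for odd $j$. Put $i'=N+1-i$. Let $B_i$ be $-1$ for $i\le L$, $1$ for $L<i\le2L$, and $0$ otherwise. Replacing $\chi_1^2$ by zero in the table changes the two sums by $O(m^{-3})$. After this replacement,
$$NU_i=1+B_i-B_{i'},\qquad NV_i=2(1+B_i+B_{i'}).$$
Now
$$\sum_iB_i=0,\qquad \cos2j\varphi_{i'}=(-1)^j\cos2j\varphi_i,\qquad \sum_i\cos2j\varphi_i=0\quad(0<j<N).$$
Also $G_{i0}=1$, and $G_{ij}=1/2$ for $j\ge N$. Thus the relevant sum equals $\bar\rho_j$.

By (5.2), for either parity of $j$,
$$(g_j,(\bar R_jI-A)g_j)=\bar R_j\sum_iG_{ij}\cos\varphi_i\sum w\chi .$$
Only exceptional indices contribute, and each contributes $O(m^{-2}/N)$. This proves (a).

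(b) Both $w$ and $w\chi^2$ are $O(1/N)$, which bounds the components of $g_j$.

If $\psi_{j\pm1}$ are replaced by $\psi_j$, then (5.2) gives exactly
$$g_{j+1}+g_{j-1}=2(I-A/\bar R_j)g_j\quad(j\ge1),\qquad g_1=(I-A)g_0 .$$
These relations say that $A(u_j-u_{j-1}-g_j/\bar\rho_j)=0$. The replacement changes each component by $O(N^{-3/2})$. Multiplication by the diagonal matrix $A^{-1}$ gives $O(m^2N^{-3/2})=O(m^{-3}n^{-1/2})$.

(c) The contribution of an index $i$ to $(g_j,g_{j+1})$ is at most $|\sum w\chi|$ in modulus. This proves the first estimate.

For the second, replace $\psi_{j+1}$ by $\psi_j$. This changes $\|u_j\|_A$ by $O(m/N)$. Exceptional indices have $\lambda\gtrsim1$ and together contribute $O(1/m)$ to $\|u_j\|_A^2$.

For any other index $i>L$, (5.1) and (5.3) give
$$\sum w\chi=0,\qquad \sum w\chi^2=2U,\qquad \cos\varphi\sum w\chi^3=-2U .$$
Moreover, $1/\lambda=(2+\chi\cos\varphi)/(2\sin^2\varphi)$. Hence, for real $f$ and $h$,
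$$\sum\frac{w(f-\chi h)^2}{\lambda}=U\,\frac{f^2-2fh\cos\varphi+h^2}{\sin^2\varphi}.$$
The right side equals $U$ when $f,h$ are the cosines, or the sines, of two angles differing by $\varphi$. The index therefore contributes $U(\cos^2\psi_j+\sin^2\psi_j)=U$. The sum of these contributions is $1+O(1/m)$.

(d) The components of $d_j$ belonging to the index $i$ are $O(N^{-1/2}(N/i)^2)$, and their contribution to $\|d_j\|_A^2$ is $O(N/i^2)$. Summation over $i>L$ gives the three upper bounds.

For the lower bounds consider $L<i\le7L$. For these indices $\lambda_1\asymp m^{-2}$ and $\chi_1\gtrsim1$. Also $w_1\ge1/(2N)$, because $4w_2\le V=2U$. It therefore suffices to prove that
$$\sum_{L<i\le7L}G_{ij}\ge L/4 .$$
This is clear for $j\ge N$. If $j\le m/3$, then $2j\varphi_i\le2\pi/3$, and hence $G_{ij}\ge1/4$, for $L<i\le2L$. If $m/3<j<N$, then
$$\Bigl|\sum_{L<i\le7L}\cos2j\varphi_i\Bigr|\le\frac1{\sin(j\pi/(2N))}\le\frac Nj<3L,$$
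so the sum of the $G_{ij}$ is at least $3L/2$. ∎

**THEOREM 5.1.** *Let $s=5/4$ for Algorithm 3.1 and $s=9/4$ for Algorithm 3.2. Let $A$ be the matrix of Lemma 5.1, with $m$ larger than an absolute constant, and suppose that $\zeta\kappa^s\le1$. Then there are $b$, $x_0$ and an infinite run of the algorithm such that, for every $k$,*
$$\|x_k-\alpha\|\gtrsim\zeta\kappa^sM,\qquad \|x_k-\alpha\|_A\gtrsim\zeta\kappa^{s-1/2}\|A\|^{1/2}M. \tag{5.5}$$
*If $\zeta\kappa^3\le1$, the same conclusion holds with $x_0=0$, for a matrix of order $2n$ and comparable condition number.*

*Proof.* Put $\delta=m^{3/2-2s}$. Thus $\delta=m^{-1}$ for Algorithm 3.1 and $\delta=m^{-3}$ for Algorithm 3.2. Let $\mathbf 1$ be the unit vector with equal positive components. For a large absolute constant $C$ define
$$Z=C\delta/\zeta,\qquad \alpha=Z\mathbf 1+y,\qquad b=A\alpha,\qquad x_j=\alpha-d_j .$$
The hypothesis gives $m^{3/2}\lesssim Z$, so that $M\lesssim Z$. Then (5.5) follows from Lemma 5.1(d). It remains to show that $\{x_j\}$ is a run.

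Every component of $x_j$ is at least $Zn^{-1/2}$. For large $C$ the model therefore permits two kinds of error:

1. Through the error in $\mathrm{fl}(Ax_j)$, the computed residual may be any prescribed vector $g_j+O(\delta)$.
2. The last addition in the formation of $x_{j+1}$ may commit any prescribed error with components $O(\delta n^{-1/2})$.

The constants in the errors prescribed below do not depend on $C$. We let all other operations be exact.

*Algorithm 3.2.* Take $r_j=\gamma_jg_j$, where $\gamma_j>0$ is chosen so that $c_0\nu_0=1$ and $c_j\nu_j=1/2$ for $j\ge1$. By Lemma 5.1(a),
$$\gamma_j=1+O(m^{-3}),\qquad c_j=1/\bar R_j+O(m^{-3}).$$
The scalar recurrence gives $\omega_1=1$ and $\omega_2=\omega_3=\dots=2$. Before rounding, the new iterate is therefore
$$x_j+u_{j-1}+\bigl(1/\bar\rho_j+O(m^{-3})\bigr)g_j .$$
By Lemma 5.1(b), its components differ from those of $x_j+u_j=x_{j+1}$ by $O(\delta n^{-1/2})$.

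*Algorithm 3.1.* By Lemma 5.1(a),(c),
$$\|u_j\|_A^2=1+O(1/m),\qquad (Au_j,g_j)=\bar\rho_j+O(m^{-2}).$$
Hence there is $\gamma_j=O(1/m)$ for which $\hat v_j=u_j+\gamma_jg_j$ satisfies $\|\hat v_j\|_A=1$. With $\hat v_{-1}=0$, take
$$r_j=\frac{\hat v_j-\hat v_{j-1}}{\|\hat v_j-\hat v_{j-1}\|^2}.$$
Since $\hat v_j-\hat v_{j-1}=g_j/\bar\rho_j+O(1/m)$, we have $r_j=g_j+O(\delta)$. The algorithm then produces $p_j/\nu_j=\hat v_j$ and $a_jp_j=\hat v_j$. Before rounding, the new iterate is $x_{j+1}+\gamma_jg_j$. The components of $\gamma_jg_j$ are $O(\delta n^{-1/2})$, as required.

*Zero initial vector.* Assume $\zeta\kappa^3\le1$. Then $Z\gtrsim Cm^3$ and $\zeta Z^2\gtrsim C^2$.

Identify $z\in\mathbb R^n$ with $(z,-z)/\sqrt2\in\mathbb R^{2n}$. Extend $A$ by the eigenvalue $4$ on the vectors $(z,z)$. With $\mathbf 1\in\mathbb R^{2n}$, take
$$\alpha=Z\mathbf 1+y_0,\qquad y_0=(I-A/4)^{-1}d_0,$$
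where $y_0$ is formed in $\mathbb R^n$.

Start the algorithm from zero. The first step length is $\frac14(1+O(Z^{-2}))$, which may be rounded to $\frac14$. The resulting iterate is exactly $\alpha-d_0$. The components of $y_0-d_j$ are $O(m^2n^{-1/2})$. Hence those of $\alpha-d_j$ are again $\gtrsim Zn^{-1/2}$, and both kinds of error remain available.

In Algorithm 3.2 the next value of $\omega$ is $1+O(Z^{-2})$, which may be rounded to $1$. The run constructed above then follows. In Algorithm 3.1 the first step leaves $\hat v_{-1}=b/\|b\|^2=O(1/m)$ in place of zero, and the construction above is unaffected. ∎

**THEOREM 5.2.** *Let $A$ be the matrix of Lemma 5.1, with $m$ larger than an absolute constant. If $\zeta\kappa^{3/2}$ exceeds a suitable absolute constant, then for $b=g_0$ and $x_0=0$ there is an infinite run of Algorithm 4.1 such that, for every $k$,*
$$\|r_k\|\ge\tfrac12\|r_0\|,\qquad \|r_k\|_{A^{-1}}\gtrsim\|r_0\|_{A^{-1}} .$$

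*Proof.* The hypothesis permits relative errors of order $m^{-3}$. Suppose that $r_j=g_j$. By Lemma 5.1(b), the computed product may be
$$w_j=\bar\rho_jA(u_j-u_{j-1})=Ag_j+O(m^{-3}).$$
By Lemma 5.1(a), the computed values of $(r_j,r_j)$ and $(r_j,w_j)$ may be $\bar\rho_j$ and $\bar R_j\bar\rho_j$. Let the other operations be exact. Induction gives
$$a_j=1/\bar\rho_j,\qquad q_j=\bar\rho_jAu_j,\qquad r_{j+1}=g_{j+1}.$$
The assertion follows from Lemma 5.1(a),(d). ∎

We collect the conclusions.

**COROLLARY 5.1.** *In the model of Sec. 3, the least exponent $s$ for which $\inf_k\|x_k-\alpha\|\lesssim\zeta\kappa^sM$ holds for all systems and all runs is $5/4$ for Algorithm 3.1 and $9/4$ for Algorithm 3.2.*

*Fix a sufficiently small $\tau>0$. The least exponent $s$ for which smallness of $\zeta\kappa^s$ guarantees that Algorithm 4.1 reaches $\|r_k\|_{A^{-1}}\le\tau\|r_0\|_{A^{-1}}$ is $3/2$.*

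## 6. FINAL COMMENTS

The difference between the exponents $5/4$ and $9/4$ comes from the choice between the two formulas (2.3). The second formula introduces two additional summations of the local errors, each extending over about $\sqrt\kappa$ steps. Lemma 5.1 shows that all these accumulations can occur in the same run.

The large order of our examples serves only to make the stagnation permanent. If $\psi_j=0$ for all $j$ in (5.4), then $L$ may be any positive integer. The recurrence in Lemma 5.1(b) becomes exact, and the other estimates in (a)–(d) remain valid for $j<N$. Stagnation for $n/4$ steps therefore occurs already for $n\asymp\sqrt\kappa$. In this version of Theorem 5.2 only the two inner products are rounded, and the updated residuals equal the true ones.

Theorem 3.1 concerns the best iterate, as do the experiments in [18], and says nothing about iterates after $k^*$. Its rate has the order of the Chebyshev rate, but not the Chebyshev constant. Theorem 4.1 concerns updated residuals; for their distance from the true residuals see [2].

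The errors in Sec. 5 are correlated over many steps, and we do not claim that a particular machine commits them. Our results therefore do not conflict with the typical value $s\approx3/2$ reported in [18]. They show that this value is not a bound. The corresponding exponents for random errors remain to be determined.

## APPENDIX

We show that the exponent $3/2$ fails for Algorithm 3.2 in actual arithmetic, already for $n=2$.

Consider binary arithmetic with $t$-bit significands and rounding to nearest, and put $u=2^{-t}$. Let $\mu=2^{-q}$, where $q$ is an integer with $2\le q\le t/2$. Let $\beta=u/(2\mu)$, so that $2u\le\beta\le\mu/2$. The data
$$A=\begin{pmatrix}1&1-\mu\\1-\mu&1\end{pmatrix},\qquad b=\begin{pmatrix}1-\mu+\beta\\1\end{pmatrix},\qquad x_0=\begin{pmatrix}0\\1\end{pmatrix}$$
are machine numbers. We have $\kappa=(2-\mu)/\mu$ and $M\le2$.

The first step is exact and gives $r_0=(\beta,0)^T$, $c_0=1$ and $x_1=(\beta,1)^T$. The second component of $Ax_1$ is $1+\beta-u/2$, which is rounded to $1+\beta$. Hence
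$$r_1=(0,-\beta)^T,\qquad \nu_1=\nu_0,\qquad c_1=1,$$
and the computation of $\omega_2$ is a division by zero.

The errors of $x_0$ and $x_1$ along the eigenvector $(1,-1)^T/\sqrt2$ are $\beta/(\sqrt2\,\mu)$ and $(1-\mu)\beta/(\sqrt2\,\mu)$. Thus every iterate which the algorithm produces satisfies
$$\|x_k-\alpha\|\ge\frac{\beta}{2\mu}\ge\frac{u\kappa^2}{16}.$$
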